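# Distributionally Robust Models at All Temperatures: How the Worst-Case Distribution Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddadpour, Kamani, Mahdavi and Karbasi reduce three kinds of distributionally robust optimization (DRO) to smooth problems with a penalty parameter $\gamma$, the temperature. We ask how the worst-case distribution moves when $\gamma$ runs from $\infty$ to $0$ and the model is retrained along the way. For $m$ convex losses and the KL penalty, one sampling distribution dominates the whole path up to a factor $O(\ln^3 m)$, and this order is optimal. For the $\chi^2$ penalty the optimal factor is $\Theta(\sqrt m\ln m)$. We also find the optimal number of line segments of models that solve all temperatures to accuracy $\delta$, which for KL is $\Theta(\delta^{-1}\ln m)$. Nevertheless, the path can be very long: for affine losses its worst-case total variation is $2^{\Theta(m)}$.

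## 1 Introduction

Penalized DRO trains a model against an adversary who reweights the data and pays for the reweighting. The price $\gamma$ is rarely known in advance. It is tuned, or it is lowered toward zero in order to enforce constraints. Each new value changes the model, the new model reorders the losses, and the adversary moves to other data points.

Haddadpour et al. [1] treat Wasserstein, $\chi^2$ and KL formulations with one variance-reduced method at a fixed $\gamma$. Unlike Cotter et al. [2], they never update a distribution over the samples or constraints, and instead sample uniformly. At low temperature, the worst-case weights can exceed the uniform ones by a factor close to $m$. This suggests a question:

> *How much does the worst-case distribution move with the temperature? In particular, can one fixed sampler and a few models serve all temperatures, and is the answer the same for the three formulations?*

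Our **contributions** are as follows.

- We determine, up to constants, how good a fixed sampler can be in the worst case. The answer separates KL from $\chi^2$ exponentially (Theorem 4.1).
- We give a schedule that covers all temperatures with the optimal number of line segments. The bound does not involve the dimension or any condition number (Theorem 4.2).
- We show that for affine losses on $\mathbb R^d$, with $d$ large and $m\ge4d$, the worst-case length of the path is $(m/d)^{\Theta(d)}$ (Theorem 4.3).

All proofs are in the **appendix**.

### 1.1 Related Work

**Penalty paths and central paths.** Cominetti and San Martín [3] and Weed [4] study how the exponential or entropic penalty path of a linear program converges. Our length upper bound applies Weed's splitting into good and bad vertices at every scale. Allamigeon et al. [5] construct log-barrier central paths with exponentially many turns, and [6] treats all self-concordant barriers. Neither penalty considered here is such a barrier. The first half of our circuit is inspired by the staircases of [5]. Its second half brings the oscillations to a common scale, which is what produces length.

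**Regularization paths.** Exact SVM and lasso paths can have exponentially many pieces [7, 8]. Approximate paths need $O(\delta^{-1/2})$ pieces, with constants that depend on the instance or the parameter range [8, 9]. Torralba found a non-polyhedral Tikhonov path of infinite length (see [10]), and we borrow the idea of steering a path with nested convex sets. A path heuristic for Wasserstein DRO appears in [11].

**Tools.** Our schedule follows the idea behind the short cooling schedules for a fixed Gibbs family in [12]. We use Csiszár's Pythagorean inequality [13], and the chaining argument and logarithmic profile from the Rademacher–Menshov theorem [14]. The quantity $\Sigma$ below is the Shtarkov sum [15] of the path. We know of no earlier nontrivial bound on it when the model is retrained.

## 2 DRO via a Path on the Simplex

Let $\mathcal P_m$ be the probability simplex, with $m\ge3$, and write $\beta=1/\gamma$. For losses $f=(f_1,\dots,f_m)$ define

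$$
\Psi_\beta(x)=\max_{p\in\mathcal P_m}\{\beta\langle p,f(x)\rangle-D(p)\},\qquad \Psi_\beta^*=\inf_x\Psi_\beta(x). \tag{1}
$$

Let $\pi_\beta(x)$ be the maximizer in (1), let $\bar D=\max D$, and let $B$ be the Bregman divergence of $D$.

**DRO with KL divergence.** Here $D(p)=\sum_ip_i\ln(mp_i)$, $\bar D=\ln m$ and $B(p',p)=\mathrm{KL}(p'\|p)$. Then $\Psi_\beta=\ln(\frac1m\sum_i e^{f_i/\gamma})$, which is problem (7) of [1].

**DRO with $\chi^2$ divergence.** Here $D(p)=\frac m2\sum_i(p_i-\frac1m)^2$, $\bar D=\frac{m-1}2$ and $B(p',p)=\frac m2\|p'-p\|_2^2$. This is problem (4) of [1], divided by $\gamma$.

**DRO with Wasserstein distance.** The smoothing in [1] of $\min r(x)$ subject to $\tilde g_i(x)\le0$ equals $\gamma\Psi_\beta$ for the KL penalty and the $m+1$ losses $r,\ r+\alpha\tilde g_1,\dots,r+\alpha\tilde g_m$. The KL upper bounds therefore apply to it. Its worst-case weights are the multiplier estimates divided by $\alpha$.

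**Assumption 1.** The losses $f_i:\mathbb R^d\to\mathbb R$ are convex, and $\max_if_i$ is bounded below.

We make this assumption throughout. Define the *cost* and the *worst-case distribution* by

$$
c(p)=-\inf_x\langle p,f(x)\rangle,\qquad p_\beta=\arg\min_{p\in\mathcal P_m}\{D(p)+\beta c(p)\}. \tag{2}
$$

**Claim 2.1.** *We have $\Psi_\beta^*=-D(p_\beta)-\beta c(p_\beta)$ and*

$$
\Psi_\beta(x)-\Psi_\beta^*\ge B(p_\beta,\pi_\beta(x)). \tag{3}
$$

*For $\beta<\beta'$ put $\Delta D=D(p_{\beta'})-D(p_\beta)$ and $\Delta c=c(p_\beta)-c(p_{\beta'})$. Then*

$$
0\le\beta\Delta c\le\Delta D\le\beta'\Delta c,\qquad B(p_{\beta'},p_\beta)\le\Delta D,\qquad \|p_{\beta'}-p_\beta\|_1^2\le(\beta'-\beta)\Delta c. \tag{4}
$$

By (3), $p_\beta$ is the adversary's response to any optimal model. By (4), the path is continuous, $D(p_\beta)$ is nondecreasing, and $c(p_\beta)$ is nonincreasing.

## 3 Our Proposed Schedule

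A *$\delta$-path with $k$ pieces* is a map $\gamma\mapsto x(\gamma)$ on an interval of temperatures that is affine on each of $k$ subintervals and satisfies $\Psi_{1/\gamma}(x(\gamma))\le\Psi^*_{1/\gamma}+\delta$ throughout. It need not be continuous. After rescaling the losses, we take the interval to be $[e^{-K},1]$.

The following schedule spaces its breakpoints evenly in divergence.

> **Algorithm 1.**
> 1. Set $n_1=\lceil2\bar D/\delta\rceil$ and $n_2=\lceil\sqrt{2K\bar D/\delta}\,\rceil$. Mark both endpoints.
> 2. If $n_1\le2n_2$, set $n=n_1$. Otherwise set $n=n_2$ and mark the temperatures $e^{-jK/n}$ for $0<j<n$.
> 3. For each $0<j<n$, mark one temperature in the interval at which $D(p_{1/\gamma})=j\bar D/n$, if there is one.
> 4. Solve (1) to accuracy $\delta/2$ at the marked temperatures, and interpolate the models linearly in $\gamma$.

The temperatures in step 3 are the Lagrange multipliers of divergence-constrained DRO at radii $j\bar D/n$. These radii do not depend on the data.

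## 4 Path Analysis

### 4.1 Convex Losses

The best importance ratio that a fixed sampler can guarantee is

$$
\Sigma=\min_{\nu\in\mathcal P_m}\ \sup_{\beta>0}\ \max_i\frac{p_{\beta,i}}{\nu_i}=\sum_{i=1}^m\sup_{\beta>0}p_{\beta,i},
$$

with the convention $0/0=0$.

**Theorem 4.1.** *The supremum of $\Sigma$ over instances with $m$ losses is*

$$
\Theta(\ln^3m)\ \text{ for KL},\qquad\Theta(\sqrt m\,\ln m)\ \text{ for }\chi^2 .
$$

*Both lower bounds hold for affine losses.*

**Comparison with previous results.** Uniform sampling guarantees only the ratio $m$. If the model is frozen, the order of the weights never changes, so the $i$-th largest is at most $1/i$ and $\Sigma\le1+\ln m$ for both penalties. Retraining therefore costs a factor of order $\ln^2m$ under KL and $\sqrt m$ under $\chi^2$.

**Remark 1.** Draw independent uniform thresholds $\theta_i\in[0,1]$ once, and use the mini-batch $\{i:\theta_i\le n\,p_{\beta,i}\}$ at temperature $1/\beta$. Each batch has expected size at most $n$. Under KL, all these batches together contain $O(n\ln^3m)$ distinct constraints in expectation. The sampler depends on the instance, and we do not bound the cost of learning it.

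**Theorem 4.2.** *Let $K\ge1$ and $0<\delta\le2^{-10}$. For either penalty, Algorithm 1 returns a $\delta$-path with*

$$
O\Big(\min\Big\{\frac{\bar D}{\delta},\sqrt{\frac{K\bar D}{\delta}}\Big\}\Big)
$$

*pieces. For all such $m,K,\delta$, some instance requires this many pieces, up to a universal constant.*

**Comparison with previous results.** The approximate lasso path of [8] has $O(K/\sqrt\delta)$ pieces for relative duality gap $\delta$. For (1), the optimal dependence on $K$ is a square root, and it stops growing at $K\approx\bar D/\delta$. At constant accuracy, the log-sum-exp path needs only $O(\ln m)$ segments over any range, whereas barrier paths can need exponentially many [5, 6]. This gives no strongly polynomial algorithm, since we count segments and not the work of finding them.

### 4.2 Affine Losses

Let $f(x)=Ex-\mathbf c$ with $E\in\mathbb R^{m\times d}$. Then $c(p)=\langle\mathbf c,p\rangle$ on the polytope $P=\{p\in\mathcal P_m:E^\top p=0\}$, and $c=\infty$ elsewhere.

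Let $\mathrm{Len}$ be the $\ell_1$ length of $(p_\beta)_{\beta>0}$. Let $S$ be the number of distinct integers $\lfloor-\log_2(c(y)-\min c)\rfloor$ over the non-optimal vertices $y$ of $P$. If $S=0$, the path is constant.

**Theorem 4.3.** *The following hold for either penalty.*

*(a) If $S\ge1$, then $\mathrm{Len}=O\big(\sqrt{\bar D\,S\ln(mS)}\big)$.*

*(b) Let $d\ge14$, $m\ge4d$ and $N=\lfloor m/d\rfloor^{\lfloor(d-6)/8\rfloor}$. Some affine instance has $\mathrm{Len}\ge\sqrt N/50$. For each $\delta\le2^{-10}$, some affine instance and temperature range require $\Omega(\min\{N,\bar D/\delta\})$ pieces.*

A vertex of $P$ is determined by its support, which has at most $d+1$ elements. Hence $S\le2^m$, and $S\le(em/(d+1))^{d+1}$ for $d<m$. So the worst-case length is $(m/d)^{\Theta(d)}$ for large $d\le m/4$, and it is $2^{\Theta(m)}$ when $d$ is unrestricted.

**Remark 2.** For $\chi^2$, the point $p_\beta$ is the Euclidean projection of $-\beta\mathbf c/m$ onto $P$. Thus the projection of a ray onto a polytope with at most $m$ facets and diameter at most $\sqrt2$ can have length $2^{\Omega(m)}$. This is stronger than having exponentially many breakpoints.

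**Remark 3.** As in [5], the long paths require very large numbers. For integer data, Cramer's rule bounds $S$ by a polynomial in $d$ and the bit length, so part (a) gives polynomial length.

**Corollary 4.4.** *The lower bounds on $\Sigma$ and $\mathrm{Len}$ also hold, up to constants, for ridge regression losses, which are smooth and strongly convex.*

## 5 Conclusion

The formulations unified in [1] obey the same law for the number of segments, and their worst-case lengths have the same exponential order. They differ sharply in whether one sampler can serve all temperatures. The constant in the exponent of $(m/d)^{\Theta(d)}$ remains open.

## References

1. F. Haddadpour, M. M. Kamani, M. Mahdavi, A. Karbasi. Learning distributionally robust models at scale via composite optimization. arXiv:2203.09607.
2. A. Cotter, M. Gupta, J. Pfeifer. A light touch for heavily constrained SGD. COLT, 2016.
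3. R. Cominetti, J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. Math. Program., 1994.
4. J. Weed. An explicit analysis of the entropic penalty in linear programming. COLT, 2018.
5. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig. Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom., 2018.
6. X. Allamigeon, S. Gaubert, N. Vandame. No self-concordant barrier interior point method is strongly polynomial. STOC, 2022.
7. B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. J. Comput. Geom., 2012.
8. J. Mairal, B. Yu. Complexity analysis of the lasso regularization path. ICML, 2012.
9. J. Giesen, J. Mueller, S. Laue, S. Swiercy. Approximating concavely parameterized optimization problems. NeurIPS, 2012.
10. J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. Math. Program., 2022.
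11. L. Meng, R. Cory-Wright, W. Wiesemann. A shrinkage path heuristic for Wasserstein distributionally robust optimization. arXiv:2608.14336.
12. D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. J. ACM, 2009.
13. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.
14. B. Kashin, A. Saakyan. *Orthogonal Series*. AMS, 1989.
15. Y. Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm., 1987.

# Appendix

## A Proof of Claim 2.1

The cost is a supremum of linear functions, so it is convex and lower semicontinuous. Sion's minimax theorem gives $\min c=-\inf_x\max_if_i<\infty$, as well as the formula for $\Psi^*_\beta$. Strict convexity of $D$ makes $p_\beta$ unique.

Suppose that $p$ minimizes $D+\varphi$, where $\varphi$ is convex, and that $\varphi(p')<\infty$. The one-sided derivative of $D$ at $p$ toward $p'$ is $D(p')-D(p)-B(p',p)$. By optimality it is at least $\varphi(p)-\varphi(p')$. Hence

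$$
D(p')+\varphi(p')\ge D(p)+\varphi(p)+B(p',p).
$$

Taking $\varphi=-\beta\langle\cdot,f(x)\rangle$ and $p'=p_\beta$ gives (3), because $\langle p_\beta,f(x)\rangle\ge-c(p_\beta)$. Taking $\varphi=\beta c$ and $\varphi=\beta'c$ gives

$$
\Delta D-\beta\Delta c\ge B(p_{\beta'},p_\beta),\qquad\beta'\Delta c-\Delta D\ge B(p_\beta,p_{\beta'}).
$$

For both penalties $B(p',p)\ge\frac12\|p'-p\|_1^2$, by Pinsker's inequality or Cauchy–Schwarz. Adding the two inequalities proves the last part of (4), and hence $\Delta c\ge0$. The other parts follow. ∎

## B From Costs to Losses

Every proper lower semicontinuous convex function $c$ on $\mathcal P_m$ is the cost of some instance. Indeed, take

$$
f_i(x)=x_i+\max_{p\in\mathcal P_m}\{-c(p)-\langle p,x\rangle\},\qquad x\in\mathbb R^m, \tag{5}
$$

and apply the biconjugate theorem. Note that $f_1-f_2$ is linear.

To obtain affine losses, we store auxiliary variables in coordinates of negligible mass.

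**Lemma B.1.** *Let $Q\subset\mathbb R_+^{m_0}\times\mathbb R_+^{m_1}$ be defined by $d$ homogeneous linear equations in $(p,\xi)$, and let $\tau(\xi)$ be linear with nonnegative coefficients. Suppose that $\xi$ is bounded on every subset of $Q$ where $p$ and $\tau$ are bounded. Regard $\mathcal P_{m_0}$ as a face of $\mathcal P_m$, where $m=m_0+m_1$. Let $c(p)=\min\{\tau(\xi):(p,\xi)\in Q\}$ on this face and $c=\infty$ elsewhere, and suppose $c\not\equiv\infty$.*

*Then the path (2) of $c$ is a pointwise limit of paths of instances with $m$ affine losses on $\mathbb R^d$.*

*Proof.* For $\theta>0$, consider the points $(p,\theta\xi)\in\mathcal P_m$ with $(p,\xi)\in Q$, and give them the cost $\tau(\xi)$. This is an affine instance as in Section 4.2.

Fix $\beta$, and let $(p^*,\xi^*)$ attain the minimum for $c$. The point $(p^*,\theta\xi^*)/(1+\theta\|\xi^*\|_1)$ is feasible. So the limit superior of the optimal values, as $\theta\to0$, is at most $D(p^*)+\beta c(p^*)$.

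Since $D\ge0$, the minimizers have bounded $\tau$, and hence bounded $\xi$. Any limit point $(p,\xi)$ lies in $Q$, has $p\in\mathcal P_{m_0}$, and satisfies $D(p)+\beta c(p)\le D(p^*)+\beta c(p^*)$. Thus $p=p^*$. ∎

**Proof of Corollary 4.4.** Replace each affine $f_i$ by $f_i+\epsilon f_i^2+\epsilon\|x\|^2$. Up to a common additive constant, this is a ridge regression loss. The new costs $c_\epsilon$ increase to $c$ as $\epsilon\downarrow0$.

Fix $\beta$, and let $\bar p$ be a limit point of the new worst-case distributions. By monotonicity and lower semicontinuity, $D(\bar p)+\beta c_{\epsilon_0}(\bar p)\le D(p_\beta)+\beta c(p_\beta)$ for every $\epsilon_0>0$. Hence $\bar p=p_\beta$. Finally, $\Sigma$ and $\mathrm{Len}$ are lower semicontinuous under pointwise convergence of paths. ∎

## C Proof of Theorem 4.1

### C.1 Upper bound

Put $z=\sqrt{p_\beta}$ coordinatewise for KL, and $z=\sqrt{m/2}\,p_\beta$ for $\chi^2$. In both cases the squared Euclidean distance between two such vectors is at most $B$. By (4), $z$ is a function of $s=D(p_\beta)/\bar D$, and

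$$
\|z(s)-z(s')\|_2^2\le\bar D\,|s-s'|.
$$

Extend $z$ by continuity to the closure of its interval, and then by constants to $[0,1]$. Let $n=\lceil\log_2m\rceil$ and

$$
V_{k,i}=\Big(\sum_{j<2^k}\big|z_i((j+1)2^{-k})-z_i(j2^{-k})\big|^2\Big)^{1/2}.
$$

Then $\|V_k\|_2^2\le\bar D$. Expanding $s$ to $n$ binary digits gives

$$
z_i^*:=\sup_sz_i(s)\le z_i(0)+\sum_{k=1}^nV_{k,i}+\sqrt{\bar D/m}.
$$

Therefore $\|z^*\|_2\le\|z(0)\|_2+(n+1)\sqrt{\bar D}$.

For KL this gives $\Sigma=\|z^*\|_2^2\le(1+(n+1)\sqrt{\ln m})^2$. For $\chi^2$ it gives $\Sigma\le\sqrt2\,\|z^*\|_2\le(n+2)\sqrt m$.

### C.2 Lower bound

**Lemma C.1.** *Let $p^1,\dots,p^n$ have a common support, on which gradients are taken. Suppose that $G_{jk}:=\langle\nabla D(p^j),p^k-p^j\rangle>0$ for all $j<k$. Then, for large $t$, the path of*

$$
c(p)=\min\Big\{\sum_k\xi_kt^{-k}:\ p=\sum_k\xi_kp^k,\ \xi\ge0\Big\}
$$

*passes through every $p^j$.*

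*Proof.* Let $g=\min_{j<k}G_{jk}$, let $t\ge1+\max_{j,k}|G_{jk}|/g$, and let $\beta_j=gt^j$. Then $G_{jk}+\beta_jt^{-k}\ge g$ for all $j,k$. For $p=\sum_k\xi_kp^k$ in the simplex we have $\sum_k\xi_k=1$, so convexity gives

$$
D(p)+\beta_j\sum_k\xi_kt^{-k}\ge D(p^j)+g\ge D(p^j)+\beta_jc(p^j).\qquad∎
$$

We apply this lemma to a spike that travels around a cycle. Let $m$ be large, let $n=\lfloor m/4\rfloor$, and let $|i|$ be the distance from $i$ to $0$ in $\mathbb Z_n$. For an integer $1\le W\le n$ define

$$
\phi_j(i)=\ln\Big(1+\frac W{1+|i-j|}\Big),\qquad Z=\sum_i\phi_0(i)^2.
$$

Then $W\ln^22\le Z\le2\int_0^\infty\ln^2(1+W/x)\,dx$, so $Z=\Theta(W)$.

**Lemma C.2.** *There is a universal constant $C$ such that, for $1\le h\le n$,*

$$
\|\phi_h-\phi_0\|_2^2\le Ch,\qquad\sum_i\phi_h(i)^2\ln\frac{\phi_h(i)^2}{\phi_0(i)^2}\le2Ch.
$$

*Proof.* The function $F(s)=\ln(1+We^{-s})$ satisfies $|F'|\le\min\{1,F\}$. So both $|\phi_h(i)-\phi_0(i)|$ and $|\ln(\phi_h(i)/\phi_0(i))|$ are at most

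$$
\Lambda_i=\ln\Big(1+\frac h{1+\min\{|i|,|i-h|\}}\Big).
$$

Each value of the minimum occurs at most four times. Therefore

$$
\sum_i(\Lambda_i^2+\Lambda_i^3)\le4\int_0^\infty\big[\ln^2(1+h/x)+\ln^3(1+h/x)\big]dx=Ch.
$$

This proves the first bound. For the second, Taylor's theorem at $y=1$ gives

$$
y^2\ln y^2-y^2+1\le2(y-1)^2(1+|\ln y|).
$$

Take $y=\phi_h(i)/\phi_0(i)$, multiply by $\phi_0(i)^2$, and sum, using $\|\phi_h\|_2=\|\phi_0\|_2$. ∎

For $1\le j\le n$ let $v_j=\frac18-\frac j{16n}$. The distribution $p^j$ has three parts and is zero elsewhere:

- a moving block of $n$ coordinates, specified below, whose mass is at most $1/2$ and does not depend on $j$;
- a reservoir of $n$ coordinates, each of mass $v_j/n$;
- one coordinate with the remaining mass, which is at least $3/8$.

Let $h=k-j>0$. Passing from $p^j$ to $p^k$ moves mass $h/(16n)$ from the reservoir to the single coordinate.

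**KL.** Let the block be $\phi_j^2/(2Z)$. Its entropy does not depend on $j$, so Lemma C.2 gives

$$
G_{jk}\ge-\frac{Ch}Z+\frac h{16n}\ln(3n).
$$

This is positive for $W=\lceil C'n/\ln n\rceil$ with $C'$ a large constant. The peak visits every coordinate of the block. Hence

$$
\Sigma\ge\frac{n\ln^2(1+W)}{2Z}=\Omega(\ln^3m).
$$

**$\chi^2$.** Let the block be $\epsilon\phi_j/\sqrt n$, with $W=\lceil n^{1/3}\rceil$. Its mass is $O(W\ln n/\sqrt n)=o(1)$. Its Euclidean norm does not depend on $j$, so

$$
\frac{G_{jk}}m\ge-\frac{C\epsilon^2h}{2n}+\frac h{64n}.
$$

This is positive for a small constant $\epsilon$. Hence $\Sigma\ge\epsilon\sqrt n\ln(1+W)=\Omega(\sqrt m\ln m)$.

In both cases, Lemma B.1 with $m_1=n$ and $m_0=m-n\ge2n+1$ transfers the bound to affine losses. ∎

## D Proof of Theorem 4.2

### D.1 Upper bound

The map $(\beta,y)\mapsto\Psi_\beta(y/\beta)$ is jointly convex, because each perspective $\beta f_i(y/\beta)$ is. Interpolating $y=\beta x$ linearly in $\beta$ is the same as interpolating $x$ linearly in $\gamma$. So between consecutive marks $\beta<\beta'$, the value of the interpolant exceeds the chord of $s\mapsto\Psi_s^*$ by at most $\delta/2$.

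The line $s\mapsto-D(p_{\beta'})-s\,c(p_{\beta'})$ lies below $\Psi_s^*$ and touches it at $\beta'$. The chord therefore exceeds $\Psi^*_s$ by at most the gap between this line and $\Psi_s^*$ at $s=\beta$. By (4), that gap is

$$
\Delta D-\beta\Delta c\le(1-\beta/\beta')\Delta D\le\min\{1,\ln(\beta'/\beta)\}\,\Delta D.
$$

Step 3 ensures $\Delta D\le\bar D/n$. In the second case of step 2 we also have $\ln(\beta'/\beta)\le K/n$. In both cases the gap is at most $\delta/2$, and there are at most $\min\{n_1,2n_2\}$ pieces.

### D.2 A zigzag lemma

Fix $1\le M\le m-2$, and write $u(p)=p_1-p_2$ and $v(p)=p_3+\dots+p_{M+2}$. Set

$$
(\sigma,\ell)=(1,\ln(3M))\ \text{ for KL},\qquad(\sigma,\ell)=(m/2,\,5/8)\ \text{ for }\chi^2.
$$

In both cases $B(p',p)\ge\frac\sigma2(u(p')-u(p))^2$.

**Lemma D.1.** *Let $0<\eta\le1/(16\ell)$, and let $a,b:[0,\infty)\to\mathbb R$ be continuous, concave and nondecreasing. Suppose that at points $0<\tau_1<\dots<\tau_N$ they take values in $[\frac1{16},\frac18]$, have positive supergradients $a_j',b_j'$, and satisfy*

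$$
\eta\le(-1)^j\big(b(\tau_j)-a(\tau_j)\big)\le2\eta.
$$

*Put $\kappa=2\sqrt{\eta/\ell}$. For $p$ supported on the first $M+2$ coordinates, let*

$$
c(p)=\min\{\tau\ge0:\ v(p)\le a(\tau)+\kappa u(p),\ \ v(p)\le b(\tau)-\kappa u(p)\}, \tag{6}
$$

*and let $c=\infty$ elsewhere. Then there are $\beta_1>\dots>\beta_N>0$ with*

$$
(-1)^ju(p_{\beta_j})\ge\tfrac14\sqrt{\eta\ell},\qquad\sigma\ell\min\{a_j',b_j'\}\le\beta_j\le2\sigma\ell\max\{a_j',b_j'\}.
$$

*Proof.* For given $(u,v)$, the divergence is smallest at

$$
\Big(\frac{1-v+u}2,\frac{1-v-u}2,\frac vM,\dots,\frac vM,0,\dots,0\Big).
$$

Call its value there $\hat D(u,v)$. For KL, $\partial_u\hat D=\frac12\ln(p_1/p_2)$ and $-\partial_v\hat D=\ln(M\sqrt{p_1p_2}/v)$. For $\chi^2$, $\partial_u\hat D=mu/2$ and $-\partial_v\hat D=m(\frac{1-v}2-\frac vM)$. So for $|u|\le\frac18$ and $v\in[\frac1{16},\frac18]$,

$$
|\partial_u\hat D|\le\tfrac43\sigma|u|,\qquad\sigma\ell\le-\partial_v\hat D\le2\sigma\ell.
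$$

At $\tau_j$, both constraints in (6) are tight at $u=(b-a)/(2\kappa)$ and $v=(a+b)/2$. At this corner, $\frac14\sqrt{\eta\ell}\le(-1)^ju\le\frac12\sqrt{\eta\ell}\le\frac18$. Define multipliers by

$$
\lambda_1+\lambda_2=-\partial_v\hat D,\qquad\lambda_1-\lambda_2=\partial_u\hat D/\kappa.
$$

Both are positive, since $|\lambda_1-\lambda_2|\le\sigma\ell/3$.

Let $\beta_j=\lambda_1a_j'+\lambda_2b_j'$. The corner and $\tau_j$ satisfy the KKT conditions of the convex problem of minimizing $\hat D+\beta_j\tau$ under the constraints in (6). So the corner is $p_{\beta_j}$, and $c(p_{\beta_j})=\tau_j$. The order of the $\beta_j$ follows because $c(p_\beta)$ is nonincreasing. ∎

**Lemma D.2.** *Suppose that $f_1-f_2$ is affine and that $(-1)^ju(p_{\beta_j})>\sqrt{2\delta/\sigma}$ at points $\beta_1>\dots>\beta_N$. Then every $\delta$-path covering these temperatures has at least $N/2$ pieces.*

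*Proof.* Let $x$ be $\delta$-optimal at $\beta_j$. By (3), $u(\pi_{\beta_j}(x))$ has sign $(-1)^j$. So does $f_1(x)-f_2(x)$, since otherwise swapping the first two weights would give a second maximizer in (1). An affine function of $\gamma$ cannot alternate in sign at three points. ∎

### D.3 Lower bound

Take $M=m-2$, so that $\sigma\ell\ge\bar D/2$. Set

$$
\eta=\frac{64\delta}{\sigma\ell},\qquad N=\Big\lfloor\min\Big\{\frac1{96\eta},\sqrt{\frac K{384\eta}}\Big\}\Big\rfloor.
$$

Then $\eta\ell\le1/16$. If $N=0$, the claimed bound is trivial. Otherwise let $h=\min\{1,K/(4N)\}$, and note that $96\eta N\le h$.

Let $\tau_j=e^{jh}$, and let $T_i(\tau)=ih-1+\tau e^{-ih}$ for $1\le i\le N+1$. These are tangents to the logarithm, and

$$
T_i(\tau_j)=jh+\psi((j-i)h),\qquad\text{where }\psi(y)=e^y-1-y.
$$

Put $X=\min_{i\text{ even}}T_i$ and $Y=\min_{i\text{ odd}}T_i$. At $\tau_j$, for $j\le N$, the two minima are attained at $i=j$ and $i=j+1$. Both values lie in $[0,2Nh]$, and

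$$
(-1)^j(Y-X)(\tau_j)=\psi(-h)\ge h^2/3.
$$

Hence $a=\frac1{16}+\eta X/\psi(-h)$ and $b=\frac1{16}+\eta Y/\psi(-h)$ satisfy Lemma D.1. Their slopes differ by a factor at most $e^{Nh}$, so $\beta_1/\beta_N\le2e^{K/4}\le e^K$.

Realize the cost by (5), and rescale the losses so that all $1/\beta_j$ lie in $[e^{-K},1]$. Since $\frac14\sqrt{\eta\ell}=2\sqrt{\delta/\sigma}$, Lemma D.2 gives at least $N/2$ pieces. ∎

## E Proof of Theorem 4.3

### E.1 Upper bound

Shift the losses so that $\min c=0$. Let $L_k$ be the length over $\beta\in[2^k,2^{k+1}]$. By (4) and Cauchy–Schwarz,

$$
L_k^2\le\min\big\{2^kc(p_{2^k}),\ D(p_{2^{k+1}})-D(p_{2^k})\big\}. \tag{7}
$$

Let $\rho=\rho_k$ be the distance from $k$ to the set of $S$ integers in the definition of $S$. Suppose that $\rho\ge2$, and put $\beta=2^k$. Every vertex $y$ is either cheap, with $\beta c(y)\le2^{-\rho}$, or expensive, with $\beta c(y)>2^{\rho-1}$.

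If $p_\beta$ is a mixture of cheap vertices, then $\beta c(p_\beta)\le2^{-\rho}$. Otherwise write $p_\beta=(1-w)p'+wp''$, where $w>0$, $p'$ mixes cheap vertices and $p''$ mixes expensive ones. Put $z=\beta(c(p'')-c(p'))\ge2^{\rho-2}$. Optimality of $p_\beta$ gives

$$
wz\le D(p')-D(p_\beta)\le2m\sqrt w.
$$

For KL, the last step holds because the mixture's entropy exceeds that of $p'$ by at most $w\ln m+w\ln(e/w)$. For $\chi^2$, it follows from $\|p_\beta\|_2\ge(1-w)\|p'\|_2$.

Thus $wz\le4m^2/z$, and in both cases $\beta c(p_\beta)\le25m^22^{-\rho}$. By (7), $L_k\le5m2^{-\rho/2}$.

Let $R=\lceil\log_2(m^2S)\rceil$. Each value of $\rho_k$ occurs at most $2S$ times, so the indices with $\rho_k\ge R$ contribute $O(\sqrt S)$. At most $2RS$ indices remain. By (7) and Cauchy–Schwarz, they contribute at most $\sqrt{2RS\bar D}$. This proves (a).

### E.2 A small concave circuit that counts

A *gate of width $q$* is a function $\Gamma(s,z)=\sum_i\min\{\alpha_is,\alpha_i'z\}$ with at most $q$ terms and positive coefficients. A *circuit* composes gates, starting from the inputs $1$ and $\tau\ge0$. Every node is a nonnegative, continuous, concave, nondecreasing function of $\tau$.

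**Lemma E.1.** *Let $q\ge2$, $n\ge1$ and $N=q^n$. There is a circuit of $4n+2$ gates of width $q$, with outputs $X$ and $Y$, and there are points $0<\tau_1<\dots<\tau_N$, such that*

$$
X(\tau_j),Y(\tau_j)\le j,\qquad\tfrac14\le(-1)^j(Y-X)(\tau_j)\le\tfrac12 .
$$

*Both outputs have positive supergradients at these points.*

*Proof.* Let $w_k=(8q)^{-k}$. For digits $\epsilon_1,\dots,\epsilon_n\in\{0,\dots,q-1\}$ and $\epsilon_{n+1}\in\{0,1\}$, put

$$
\zeta_k=\sum_{l>k}\epsilon_lw_l<w_k/8.
$$

We evaluate the circuit at $\tau=t^{\zeta_0}$ and let $t\to\infty$. These $2q^n$ points are ordered lexicographically by their digits. We write $\sim$ when a ratio tends to one.

**Reading the digits.** Set $s_0=1$ and $z_0=\tau$. For $1\le k\le n$, with $w=w_k$, define

$$
s_k=\sum_{i=0}^{q-1}\min\{t^{iw/2}s_{k-1},\ t^{w/4-iw/2}z_{k-1}\},
$$

$$
z_k=\sum_{i=0}^{q-1}\min\{t^{w/4+iw/2}s_{k-1},\ t^{-iw/2}z_{k-1}\}.
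$$

We claim that

$$
s_k\sim t^{\epsilon_kw/2}s_{k-1},\qquad z_k\sim t^{-\epsilon_kw/2}z_{k-1},\qquad z_k/s_k\sim t^{\zeta_k}. \tag{8}
$$

Assume that $z_{k-1}/s_{k-1}\sim t^{\epsilon_kw+\zeta_k}$, which holds for $k=1$. Put $y=(i-\epsilon_k)w/2$, and divide each sum by its claimed value.

The two entries of the $i$-th minimum in $s_k$ then have exponents $y$ and $-y+\zeta_k+w/4$. Those in $z_k$ have exponents $y+w/4-\zeta_k$ and $-y$. For $i=\epsilon_k$, each minimum tends to $1$. For $i\ne\epsilon_k$ we have $|y|\ge w/2$, so each minimum has an entry with a negative exponent and tends to $0$. This proves (8).

**Adding the digits at a common scale.** Set $X_n=\min\{\frac23s_n,z_n\}$ and $Y_n=\min\{s_n,\frac13z_n\}$. By (8),

$$
X_n/s_n\to\tfrac23,\qquad Y_n/s_n\to\tfrac13+\tfrac23\epsilon_{n+1}.
$$

For $U\in\{X,Y\}$ and $k=n,\dots,1$, define

$$
U_{k-1}=\sum_{i=0}^{q-1}\min\{q^{n-k}s_{k-1},\ t^{-iw_k/2}U_k\}.
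$$

Suppose that $U_k/s_k\to x\in(0,q^{n-k}]$. After division by $s_{k-1}$, the terms with $i<\epsilon_k$ tend to $q^{n-k}$, the term $i=\epsilon_k$ tends to $x$, and the others tend to $0$. So

$$
U_{k-1}/s_{k-1}\to\epsilon_kq^{n-k}+x\in(0,q^{n-k+1}].
$$

Let $J=\sum_{k\le n}\epsilon_kq^{n-k}$. The outputs $X=X_0$ and $Y=Y_0$ satisfy

$$
X\to J+\tfrac23,\qquad Y\to J+\tfrac13+\tfrac23\epsilon_{n+1}.
$$

Fix $t$ so that all these values are within $1/24$ of their limits, and keep the first $N$ of the $2N$ points. The stated inequalities follow. Both outputs are strictly larger at the last of the $2N$ points than at any point kept, so their supergradients at the points kept are positive. ∎

### E.3 Lower bound

Take $q=\lfloor m/d\rfloor\ge4$ and $n=\lfloor(d-6)/8\rfloor$. Put $a=\frac1{16}+4\eta X$ and $b=\frac1{16}+4\eta Y$. If $\eta\ell\le1/16$, these satisfy Lemma D.1 at the first $\min\{N,\lfloor1/(64\eta)\rfloor\}$ points. We now put the cost (6) in the form of Lemma B.1.

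For a gate $\Gamma$, the cone $\{(s,z,o):s,z\ge0,\ 0\le o\le\Gamma(s,z)\}$ is generated by

$$
(1,0,0),\qquad(0,1,0),\qquad(\alpha_i',\alpha_i,\Gamma(\alpha_i',\alpha_i))\ \text{ for each }i.
$$

Give each gate one nonnegative variable per generator. Add two equations that match its $s$ and $z$ to its inputs, using $\sum_ip_i$ for the input $1$. By monotonicity, each output $o$ is at most the true value of its node, and all true values can be attained simultaneously.

Add the variable $\tau$, and two slack variables that turn the constraints of (6) into equations, again writing constants as multiples of $\sum_ip_i$. For $p$ in the simplex, the least feasible $\tau$ is exactly $c(p)$. Every generator has a nonzero $(s,z)$ part, so by induction over the gates all variables are bounded when $p$ and $\tau$ are.

There are $8n+6\le d$ equations and $m_1\le(4n+2)(q+2)+3$ auxiliary variables. Since $m_1+2\le m/2+d\le3m/4$, we may take $M=m-m_1-2\ge m/4$. Then $\sigma\ell\ge\bar D/2$.

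**Length.** Take $\eta=\min\{1/(64N),1/(16\ell)\}$. Then all $N$ points are available, and $\eta\ell\ge1/(128N)$. By Lemma D.1, the path of $c$ has length at least

$$
\tfrac12(N-1)\sqrt{\eta\ell}>\sqrt N/46.
$$

Lemma B.1 gives an affine instance with length at least $\sqrt N/50$.

**Pieces.** Take $\eta=64\delta/(\sigma\ell)$. The zigzag has amplitude at least $2\sqrt{\delta/\sigma}$, so the strict inequalities in Lemma D.2 survive the approximation in Lemma B.1. The resulting affine instance requires $\Omega(\min\{N,\bar D/\delta\})$ pieces. This proves (b). ∎
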